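# A Sharp Threshold at π for Gaussian Release of a Diffusion Denoiser on a Ball of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Alabi find the least Gaussian noise that makes one evaluation of the ideal diffusion denoiser differentially private. We determine how far this guarantee extends to the joint release of every evaluation in a ball. Fix a noise scale $\sigma$, a data domain in $\mathbb R^d$ of diameter $\Delta$, and a query radius $R$, and put $\tau=R\Delta/\sigma^2$. The *overhead* is the optimal worst-query error on the ball divided by the optimal error at its center, both for data-independent Gaussian noise under add/remove adjacency. For $\tau<\pi$, the overhead is bounded by a function of $\tau$ alone. For fixed $\tau>\pi$, its worst case over domains and error weights is
$$\Big(\frac{\tau^2+\pi^2}{2\pi\tau}\Big)^{d+o(d)}.$$
Both statements hold uniformly in the minimum dataset size. The sphere attains the exponent. On that example, with the privacy parameters and minimum dataset size fixed, the lower bound extends to all data-independent additive noise and all unbiased zCDP mechanisms, while a simple biased mechanism has error linear in $d$.

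## I. Introduction

The ideal denoiser of a diffusion model returns a softmax-weighted mean of the training records. Membership attacks built on this formula probe a model at several points near a candidate record [2]. A differential privacy (DP) guarantee [3] for a denoiser should therefore cover a whole neighborhood of queries at once.

Do and Alabi [1] settle the case of one answer with Gaussian noise. They reduce the sensitivity to two-record datasets and obtain the best covariance from a semidefinite program (SDP) with a dual certificate. Their uniform-query corollary lets the query be arbitrary, but it still protects a single answer. Under composition, the variance grows linearly with the number of answers.

We ask how large a ball of queries correlated noise can cover at a bounded multiple of the single-answer optimum. The answer is governed by $\tau=R\Delta/\sigma^2$. Throughout, $\sigma$ is fixed, adjacency is add/remove on datasets with at least $n$ records, and error is weighted mean-squared error at the worst query. The setting of [1] is $n=1$. We prove the following.

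- *Dimension-free release* (Section III). For $\tau<\pi$, a Gaussian process covers the ball at no more than $C(\tau)$ times the SDP value at the center. This holds for every bounded domain, positive definite weight, dimension and $n$ (Theorem 1). The constant is very large for general domains.
- *Exact exponent* (Section IV). For fixed $\tau>\pi$, the worst-case factor is $\beta^{d+o(d)}$, where $\beta=\frac12(\tau/\pi+\pi/\tau)$. The sphere with unweighted error attains it (Theorem 2).
- *The critical point* (Section V). The worst-case factor diverges with $d$ already at $\tau=\pi$. For centrally symmetric domains and $n=1$, its supremum over dimensions is $\Theta((\pi-\tau)^{-2})$ below the threshold, with explicit constants (Theorem 3).
- *Other mechanisms* (Section VI). On the sphere, neither non-Gaussian additive noise nor, for fixed $n$ and budget, any unbiased zCDP mechanism improves the exponent. A biased mechanism does, and it beats the certified Gaussian optimum by a factor $\beta^{d-o(d)}$ (Theorem 4).

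### A. Related Work

*Private denoisers.* The closest work is [1]. Cheng, Kim and Park [4] clip the empirical denoiser, replace its normalizer by a constant, and compose over sampling steps. Gao et al. [5] study minimax rates for private score estimation and sampling. We know of no earlier bounds on the optimal noise for releasing the normalized denoiser on a continuum of queries.

*Function release and factorization.* Gaussian process mechanisms are due to Hall, Rinaldo and Wasserman [6]. Private kernel sums [7], [8] and private cross-attention [9] work with unnormalized sums, which are linear in the data. Our biased mechanism is this standard approach, included for comparison. Factorization norms describe Gaussian mechanisms for linear queries [10]. Nikolov and Tang [11] prove near-optimality of Gaussian noise among unbiased mean estimators, and we borrow their use of the Hammersley–Chapman–Robbins inequality.

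*Analytic tools.* Along a line, a softmax normalizer has no complex zero within distance $\pi$ divided by the spread of the logits. Sao [12] uses this to bound step sizes. For a single sigmoid, the link between Taylor coefficients and dimension-free kernel norms is also known [13], [14]. The new points here are a bound that is uniform over all datasets and domains, and the exact growth rate past the singularity. Lemma 4 follows the outline of Newman's proof of Wiener's $1/f$ theorem [15] and uses Maurey's sampling argument [16]. Lemma 5 is the usual trace-norm bound for factorization norms, adapted to the sphere. Lemma 7 uses the operator form of Carathéodory's coefficient inequality.

## II. The Denoiser on a Set of Queries

### A. Shifts

Let $K\subset\mathbb R^d$ have diameter $\Delta\in(0,\infty)$. A dataset is a finite multiset $D=(x_i)$ in $K$ with at least $n\ge1$ records. As in [1],
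$$w_g(x)=e^{-\|g-x\|^2/(2\sigma^2)},\qquad r_i(g;D)=\frac{w_g(x_i)}{\sum_j w_g(x_j)},\qquad m_g(D)=\sum_i r_i(g;D)x_i .$$
The datasets $D$ and $D^+=D\cup\{x\}$ are adjacent. Their *shift* is the function
$$s_{D,x}(g)=m_g(D^+)-m_g(D)=\frac{w_g(x)}{w_g(x)+\sum_j w_g(x_j)}\sum_i r_i(g;D)(x-x_i).\tag{1}$$

### B. Mechanism and overhead

For a query set $\mathcal G$, we release $g\mapsto m_g(D)+Z(g)$, where $Z$ is a centered, data-independent Gaussian field with values in $\mathbb R^d$. A function release is called private if its restriction to every finite set of queries is private.

A *linear test* is a finite sum $L(f)=\sum_i\alpha_i^{\mathsf T}f(g_i)$ with $g_i\in\mathcal G$. A centered field with finite second moments is *$\rho$-feasible* if
$$L(s_{D,x})^2\le\rho\,\mathbb E\,L(Z)^2\qquad\text{for all }D,\ x,\ L.\tag{2}$$
For finite $\mathcal G$, this is the constraint $\Sigma\succeq ss^{\mathsf T}/\rho$ of [1] for the stacked answers. For Gaussian $Z$, it is equivalent to $(\rho/2)$-zCDP [17] and to $\sqrt\rho$-Gaussian DP [18]; see [1, Thm. 2].

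Given a weight $W\succ0$, let
$$v_n(\mathcal G)=\inf_{Z\ \rho\text{-feasible}}\ \sup_{g\in\mathcal G}\ \mathbb E\,[Z(g)^{\mathsf T}WZ(g)].$$
Thus $v_1(\{g_0\})$ is the value of the SDP in [1] with no noise floor. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The *overhead* is
$$\frac{v_n(g_0+R\mathbb B)}{v_n(\{g_0\})},$$
which does not depend on $\rho$. We write $\Lambda_n(\tau,d)$ for its supremum over all $K,W,g_0,\sigma,R$ with $R\Delta/\sigma^2\le\tau$. Finally, set
$$\kappa(y)=\tfrac12(y+1/y),\qquad \beta=\kappa(\pi/\tau).$$

## III. From One Query to a Ball

### A. Factorizations

Let $I$ be an index set and $F:I\times\mathbb B\to\mathbb C^p$. Define
$$\gamma(F)=\inf\ \sup_\iota\|A_\iota\|_{\rm HS}\,\sup_z\|b_z\| .$$
The infimum is over factorizations $F(\iota,z)=A_\iota b_z$, with $b_z$ in a Hilbert space $H$ and $A_\iota:H\to\mathbb C^p$ linear. For $p=1$ this is the $\gamma_2$ norm. It dominates $\sup\|F\|$, and it has three standard properties.

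1. If $G$ is scalar, then $\gamma(FG)\le\gamma(F)\gamma(G)$, by taking tensor products.
2. Re-indexing the rows $F(\iota,\cdot)$, or taking convex combinations of them, does not increase $\gamma$.
3. For scalar functions, $\gamma$ obeys the triangle inequality for pointwise convergent sums and integrals. Indeed, it is a norm on finite matrices, and it equals its supremum over finite submatrices by compactness of bounded Gram kernels.

**Lemma 1.** *Let $\Sigma\succ0$ and $F((D,x),z)=(\rho\Sigma)^{-1/2}s_{D,x}(g_0+Rz)$. Then*
$$v_n(g_0+R\mathbb B)\le\gamma(F)^2\operatorname{tr}(W\Sigma).$$

*Proof.* Regard $H$ as a real Hilbert space. For any $\gamma'>\gamma(F)$, the coordinates of $F$ can be written as $F_j(\iota,z)=\langle a_{\iota j},b_z\rangle$, with $\sum_j\|a_{\iota j}\|^2\le1$ and $\|b_z\|\le\gamma'$.

Let $\xi_1,\dots,\xi_d$ be independent centered Gaussian processes with covariance $\langle b_z,b_{z'}\rangle$. Put $Z(g_0+Rz)=\Sigma^{1/2}\xi(z)$. Its error is at most $\gamma'^2\operatorname{tr}(W\Sigma)$.

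For a test $L$ at the points $g_0+Rz_i$, set $c_j=\sum_i(\Sigma^{1/2}\alpha_i)_j\,b_{z_i}$. Then $L(s_\iota)=\sqrt\rho\sum_j\langle a_{\iota j},c_j\rangle$ and $\mathbb E L(Z)^2=\sum_j\|c_j\|^2$. Cauchy–Schwarz gives (2). ∎

The next lemma replaces the two-record reduction of [1] when small datasets are excluded.

**Lemma 2.** *Let $\Sigma\succ0$ be $\rho$-feasible for the single query $g_0$, and write $|v|_*=\|(\rho\Sigma)^{-1/2}v\|$. For a dataset $D$ and $x\in K$, put $w=w_{g_0}$, $S=\sum_iw(x_i)$ and $q=w(x)/(w(x)+S)$. Then $q\,|x-x_i|_*\le7$ for every $i$.*

*Proof.* Every shift at $g_0$ has $|\cdot|_*$-norm at most one. If $nw(x_i)\le S$, adding $x$ to $n$ copies of $x_i$ shows that $q|x-x_i|_*\le1$. This applies in particular to a record $x_*$ of $D$ with least weight.

Otherwise $k=\lceil S/w(x_i)\rceil\le n$. Add $x$ to the dataset made of $k$ copies of $x_i$ and $n-k$ copies of $x_*$. These two groups have total weights in $[S,2S]$ and $[0,S]$, respectively. By (1), the shift is
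$$q'\,[\,p(x-x_i)+(1-p)(x-x_*)\,],\qquad q'\ge q/3,\quad p\ge1/2 .$$
Hence $pq|x-x_i|_*\le3+(1-p)\le7/2$. ∎

**Lemma 3.** *Let $\ell>0$ and $0<y\le1$. As functions of $(u,z)\in\ell\mathbb B\times\mathbb B$,*
$$\gamma\big(e^{\langle u,z\rangle}\big)\le e^{\ell},\qquad \gamma\big(e^{\mathrm i\langle u,z\rangle}\big)\le\kappa(y)^{d/2}e^{y\ell}.$$

*Proof.* The map $\phi(u)=\bigoplus_{k\ge0}u^{\otimes k}/\sqrt{k!}$ satisfies $\langle\phi(u),\phi(z)\rangle=e^{\langle u,z\rangle}$. The factors $\phi(u/\sqrt\ell)$ and $\phi(\sqrt\ell z)$ give the first bound.

For the second, let $p=y^2/(1+y^2)$, $u'=u\sqrt{y/\ell}$ and $z'=z\sqrt{\ell/y}$. In $L^2(\mathbb R^d)$, take
$$a_u(t)=(2\pi)^{-d/4}\exp\big(-\tfrac p2\|t\|^2+\mathrm i\langle u',t\rangle+\tfrac12\|u'\|^2\big),$$
$$b_z(t)=(2\pi)^{-d/4}\exp\big(-\tfrac{1-p}2\|t\|^2+\langle z',t\rangle-\tfrac12\|z'\|^2\big).$$
Gaussian integration gives $\int a_ub_z=e^{\mathrm i\langle u,z\rangle}$ and
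$$\|a_u\|^2=(2p)^{-d/2}e^{\|u'\|^2},\qquad\|b_z\|^2=(2-2p)^{-d/2}e^{y^2\|z'\|^2}.$$
Both $\|u'\|^2$ and $y^2\|z'\|^2$ are at most $y\ell$, and $4p(1-p)=\kappa(y)^{-2}$. ∎

### B. Inverting the normalizer

Let $\mathcal P_\tau$ be the set of finitely supported probability measures on $\tau\mathbb B$ whose support has diameter at most $\tau$. For $\mu\in\mathcal P_\tau$, put $\Psi_\mu(z)=\int e^{\langle u,z\rangle}\mu(du)$.

**Lemma 4.** *Let $0<y\le1$ with $y\tau<\pi$. Put $\eta=(\pi-y\tau)/4$ and $J=\lceil4e^{4\tau}/\sin^2\eta\rceil$. As a function of $((\mu,\mu'),z)\in\mathcal P_\tau^2\times\mathbb B$,*
$$\gamma\Big(\frac1{\Psi_\mu\Psi_{\mu'}}\Big)\le J^{4J+2}\,\kappa(y)^{d/2}.$$

*Proof.* *Step 1: reduction to $J$ atoms.* On the support of $\mu$ we have $\|\phi(u/\sqrt\tau)\|^2\le e^\tau$. By the variance of an average of independent samples, there are support points $u_1,\dots,u_J$ with
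$$\Big\|\frac1J\sum_j\phi(u_j/\sqrt\tau)-\int\phi(u/\sqrt\tau)\,\mu(du)\Big\|\le\frac{e^{\tau/2}}{\sqrt J}.$$
Fix such points for each $\mu$. Let $\tilde\Psi_\mu(z)=J^{-1}\sum_je^{\langle u_j,z\rangle}$ and $\mathcal E_\mu=\tilde\Psi_\mu-\Psi_\mu$. Pairing with $\phi(\sqrt\tau z)$ shows that $\gamma(\mathcal E)\le e^\tau/\sqrt J$. Since $\tilde\Psi_\mu\ge e^{-\tau}$, we have $|\mathcal E_\mu|\le\tilde\Psi_\mu/2$. Therefore
$$\frac1{\Psi_\mu}=\sum_{k\ge1}\mathcal E_\mu^{\,k-1}\,\tilde\Psi_\mu^{-k}.\tag{3}$$

*Step 2: expansion in plane waves.* Let $\omega\in\mathbb R^J$ range over $\sum_j\omega_j=0$, with $d\omega=d\omega_1\cdots d\omega_{J-1}$. Dirichlet's integral reads
$$\int_{\mathbb R^{J-1}}\frac{\exp\big(\sum_{j<J}(k/J+\mathrm i\omega_j)t_j\big)}{(1+\sum_{j<J}e^{t_j})^k}\,dt=\frac{\prod_{j\le J}\Gamma(k/J+\mathrm i\omega_j)}{\Gamma(k)}.$$
The right side is integrable in $\omega$ by (5) below. Apply Fourier inversion at $t_j=\langle u_j-u_J,z\rangle$. With $\bar u=J^{-1}\sum_ju_j$ and $\Omega_\omega(\mu)=-\sum_j\omega_ju_j$, this yields
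$$\tilde\Psi_\mu(z)^{-k}=e^{-k\langle\bar u,z\rangle}\int c_k(\omega)\,e^{\mathrm i\langle\Omega_\omega(\mu),z\rangle}d\omega,\qquad c_k(\omega)=\frac{J^k\prod_j\Gamma(k/J+\mathrm i\omega_j)}{(2\pi)^{J-1}\Gamma(k)}.\tag{4}$$
Because $\sum_j\omega_j=0$, the vector $\Omega_\omega(\mu)$ is $\|\omega\|_1/2$ times a difference of two convex combinations of the $u_j$. Hence
$$\|\Omega_\omega(\mu)\|\le\ell(\omega):=\tau\|\omega\|_1/2 .$$

*Step 3: decay of the coefficients.* For $a>0$, real $t$ and $0<\theta<\pi/2$, rotating the ray in Euler's integral by the angle $\pm\theta$ gives
$$|\Gamma(a+\mathrm it)|\le\Gamma(a)(\cos\theta)^{-a}e^{-\theta|t|}.$$
Next, $\Gamma(k/J)^J/\Gamma(k)$ is the integral of $\prod_jt_j^{k/J-1}$ over the probability simplex, on which $\prod_jt_j\le J^{-J}$. It is therefore at most $J^{1-k}\Gamma(1/J)^J\le J^{1-k+J}$. Taking $\theta=\pi/2-\eta$, we obtain
$$|c_k(\omega)|\le(2\pi)^{1-J}J^{J+1}(\sin\eta)^{-k}e^{-(\pi/2-\eta)\|\omega\|_1}.\tag{5}$$

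*Step 4: summation.* Put $G_\omega(\mu,z)=\sum_{k\ge1}c_k(\omega)\mathcal E_\mu(z)^{k-1}e^{-k\langle\bar u,z\rangle}$. By Lemma 3, $\gamma(e^{-k\langle\bar u,z\rangle})\le e^{k\tau}$. By the choice of $J$,
$$\sum_{k\ge1}\Big(\frac{e^\tau}{\sqrt J}\Big)^{k-1}\Big(\frac{e^\tau}{\sin\eta}\Big)^k\le\frac{2e^\tau}{\sin\eta}\le J .$$
Together with (5), this gives
$$\gamma(G_\omega)\le\psi(\omega):=(2\pi)^{1-J}J^{J+2}e^{-(\pi/2-\eta)\|\omega\|_1}.$$
Since $y\ell(\omega)=(\pi/2-2\eta)\|\omega\|_1$ and $1/(\pi\eta)\le J$,
$$\int\psi(\omega)e^{y\ell(\omega)}d\omega\le(2\pi)^{1-J}J^{J+2}(2/\eta)^{J-1}\le J^{2J+1}.\tag{6}$$
The same bounds justify exchanging the sum in (3) with the integral in (4). Thus
$$\frac1{\Psi_\mu(z)\Psi_{\mu'}(z)}=\iint G_\omega(\mu,z)\,G_{\omega'}(\mu',z)\,e^{\mathrm i\langle\Omega_\omega(\mu)+\Omega_{\omega'}(\mu'),\,z\rangle}\,d\omega\,d\omega'.$$
The integrand contains only one plane wave, so the factor $\kappa(y)^{d/2}$ is paid only once. Apply Lemma 3 with $\ell=\ell(\omega)+\ell(\omega')$, and then use (6) twice. ∎

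### C. The upper bound

**Theorem 1 (Release on a ball).** *With $y$ and $J$ as in Lemma 4, for all $n,d\ge1$,*
$$\Lambda_n(\tau,d)\le49\,e^{4\tau}J^{8J+4}\,\kappa(y)^d.\tag{7}$$
*Consequently, there is a constant $C(\tau)$, independent of $n$ and $d$, such that*

- *$\Lambda_n(\tau,d)\le C(\tau)$ if $\tau<\pi$;*
- *$\Lambda_n(\tau,d)\le\beta^d\exp\big(C(\tau)\,d^{2/3}\log d\big)$ if $\tau\ge\pi$ and $d\ge2$.*

*Proof.* Fix $c\in\operatorname{conv}K$ and let $u(x)=R(x-c)/\sigma^2$. Then $\mu_D=\sum_ir_i(g_0;D)\,\delta_{u(x_i)}$ lies in $\mathcal P_\tau$. Up to a factor independent of $x$, the weight $w_{g_0+Rz}(x)$ equals $w_{g_0}(x)e^{\langle u(x),z\rangle}$. With $q$ as in Lemma 2, equation (1) becomes
$$s_{D,x}(g_0+Rz)=\frac{\sum_ir_i(g_0;D)\;q\,(x-x_i)\,e^{\langle u(x)+u(x_i),z\rangle}}{\Psi_{\mu_D}(z)\,\Psi_{\mu_{D^+}}(z)}.\tag{8}$$

Let $\Sigma\succ0$ be feasible at $g_0$, and multiply (8) by $(\rho\Sigma)^{-1/2}$. By Lemma 2, the numerator becomes a convex combination of functions $a\,e^{\langle u,z\rangle}$ with $\|a\|\le7$ and $\|u\|\le2\tau$. By Lemma 3, its $\gamma$-norm is at most $7e^{2\tau}$. Lemma 4 handles the denominator.

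Now apply Lemma 1 and take the infimum over $\Sigma$. Restricting to $\Sigma\succ0$ loses nothing, since adding $\epsilon I$ preserves feasibility. This proves (7).

If $\tau<\pi$, take $y=1$, so that $\kappa(y)=1$. If $\tau\ge\pi$, take $y=(\pi/\tau)(1-\frac12d^{-1/3})$. Then $J=O_\tau(d^{2/3})$ and
$$\kappa(y)^d\le\beta^d\big(1-\tfrac12d^{-1/3}\big)^{-d}\le\beta^de^{d^{2/3}}.\qquad∎$$

## IV. A Dual Certificate and the Exact Exponent

### A. The certificate

We use the following facts on spherical harmonics, for $d\ge3$ [19, Ch. 2]. Let $\nu_d$ be the law of one coordinate of a uniform point on $\mathbb S^{d-1}$. Let $P_k$ be its orthogonal polynomials, normalized by $P_k(1)=1$. Their zeros lie in $(-1,1)$ and are symmetric about $0$. We have $\int P_k^2\,d\nu_d=1/N_k$, where $N_k$ is the dimension of the harmonics of degree $k$. The generating function is
$$\sum_{k\ge0}B_kP_k(t)\,\zeta^k=(1-2t\zeta+\zeta^2)^{-(d-2)/2},\qquad B_k=\binom{k+d-3}{k}.\tag{9}$$
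For continuous $h$ and a harmonic $Y$ of degree $k$, the Funk–Hecke formula states that
$$\mathbb E_u\,[h(\langle u,z\rangle)Y(u)]=\lambda_kY(z),\qquad\lambda_k=\int hP_k\,d\nu_d,$$
where $u$ is uniform on the sphere. Write $\mathcal N_d(h)=\sum_kN_k|\lambda_k|$.

**Lemma 5.** *Let $h$ be real and continuous, and let $\xi$ be a real process on $\mathbb S^{d-1}$ with finite second moments. Suppose that*
$$\Big(\sum_i\alpha_ih(\langle u,z_i\rangle)\Big)^2\le\mathbb E\Big(\sum_i\alpha_i\xi(z_i)\Big)^2$$
*for every $u\in\mathbb S^{d-1}$ and every finite family $(\alpha_i,z_i)$. Then $\sup_z\mathbb E\,\xi(z)^2\ge\mathcal N_d(h)^2$.*

*Proof.* Let $(Y_a)$ be a real orthonormal basis of the harmonics of degree at most $k_0$, with each $Y_a$ of a single degree. Let $\epsilon_a\in\{\pm1\}$ be the sign of the corresponding $\lambda_k$. By Carathéodory's convex hull theorem, there are finitely many points $z_i$ and probabilities $p_i$ with $\sum_ip_iY_a(z_i)Y_b(z_i)=\delta_{ab}$. Choose
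$$\alpha_i(u)=p_i\sum_a\epsilon_aY_a(u)Y_a(z_i).$$
The Funk–Hecke formula gives
$$\mathbb E_u\sum_i\alpha_i(u)h(\langle u,z_i\rangle)=\sum_{k\le k_0}N_k|\lambda_k|.$$
Orthonormality in $u$, followed by Bessel's inequality for the weights $p_i$, gives
$$\mathbb E_u\Big(\sum_i\alpha_i(u)\xi(z_i)\Big)^2=\sum_a\Big(\sum_ip_iY_a(z_i)\xi(z_i)\Big)^2\le\sum_ip_i\,\xi(z_i)^2 .$$
Average the hypothesis over $u$, apply Jensen's inequality, and let $k_0\to\infty$. ∎

Each certificate uses finitely many queries, so the bound is approached on finite query sets.

### B. Evaluating the certificate

**Lemma 6.** *Let $\tau>\pi$, $d\ge3$ and $h(t)=t\,(1+\tanh(\tau t/2))$. Then*
$$\mathcal N_d(h)^2\ge\mathcal L:=\pi^2\tau^{-4}\beta^{\,d-4}.$$

*Proof.* The partial fraction expansion of $\tanh$ gives, uniformly on $[-1,1]$,
$$h(t)=t+\frac4\tau\sum_{j\ge0}\frac{t^2}{t^2+y_j^2},\qquad y_j=\frac{(2j+1)\pi}\tau .$$
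For $y>0$, the location of the zeros implies that $P_k(\mathrm iy)=\mathrm i^kp_k(y)$ with $p_k(y)>0$.

Let $k\ge2$ be even. Then $P_k(t)-P_k(\mathrm iy)$ is divisible by $t^2+y^2$, and the quotient is orthogonal to $P_k$. Using also $\int P_k\,d\nu_d=0$, we get
$$\int\frac{t^2P_k(t)}{t^2+y^2}\,d\nu_d=-\int\frac{y^2P_k(t)}{t^2+y^2}\,d\nu_d=-\frac{(-1)^{k/2}}{p_k(y)}\int\frac{y^2P_k(t)^2}{t^2+y^2}\,d\nu_d .$$
The sign does not depend on $y$. The contributions of the different $y_j$ to $\lambda_k$ therefore cannot cancel.

Keep only $y=y_0=\pi/\tau<1$. Since $t^2\le1$,
$$N_k|\lambda_k|\ge\frac{c_0}{p_k(y)},\qquad c_0=\frac{4y^2}{\tau(1+y^2)}=\frac{2\pi}{\tau^2\beta}<1 .$$
Also $N_1\lambda_1=1\ge c_0/p_0(y)$, which supplies the term for $k=0$. Hence
$$\mathcal N_d(h)\ge c_0\sum_{k\ge0\text{ even}}\frac1{p_k(y)}.$$

Let $a=(1-y)/(1+y)$. Direct calculation gives $1-2ya-a^2=\beta(1-a)^2>0$. So $a<\sqrt{1+y^2}-y$, which is the radius of convergence of (9) at $t=\mathrm iy$. Setting $\zeta=-\mathrm ia$ there yields
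$$\sum_kB_k\,p_k(y)\,a^k=\beta^{-(d-2)/2}(1-a)^{-(d-2)}.$$
Every term is positive, so each is at most the sum. That is,
$$\frac1{p_k(y)}\ge\beta^{(d-2)/2}(1-a)^{d-2}B_ka^k .$$
Finally,
$$\sum_{k\text{ even}}B_ka^k=\tfrac12\big[(1-a)^{2-d}+(1+a)^{2-d}\big]\ge\tfrac12(1-a)^{2-d}.$$
Hence $\mathcal N_d(h)\ge\frac12c_0\beta^{(d-2)/2}=\pi\tau^{-2}\beta^{d/2-2}$. ∎

The *spherical instance* is $K=\mathbb S^{d-1}$, $W=I$, $g_0=0$ and $R=\tau\sigma^2/2$.

**Theorem 2 (Exact exponent).** *Let $\tau>\pi$, $d\ge3$ and $n\ge1$. On the spherical instance, every $\rho$-feasible field has error at least $\mathcal L/(\rho n^2)$, and the overhead is at least $\mathcal L/(4d)$. Consequently, uniformly in $n$,*
$$\lim_{d\to\infty}\Lambda_n(\tau,d)^{1/d}=\frac{\tau^2+\pi^2}{2\pi\tau}.$$

*Proof.* For $u\in K$, let $D_u$ consist of $n$ copies of $-u$. Obtain $D_u'$ by adding $n$ copies of $u$. Then
$$m_{Rz}(D_u')-m_{Rz}(D_u)=u\,\big(1+\tanh(\tau\langle u,z\rangle/2)\big).\tag{10}$$
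This function is a sum of $n$ shifts, so it satisfies (2) with $n^2\rho$ in place of $\rho$.

For $z\in\mathbb S^{d-1}$, the inner product of (10) with $z$ is $h(\langle u,z\rangle)$, with $h$ as in Lemma 6. Lemma 5 therefore applies to $\xi(z)=n\sqrt\rho\,\langle z,Z(Rz)\rangle$. By Lemma 6,
$$\sup_g\mathbb E\|Z(g)\|^2\ge\mathcal L/(\rho n^2).$$

At $g_0=0$ all weights are equal, so every shift has norm at most $2/(n+1)$. Isotropic noise gives $v_n(\{0\})\le4d/(\rho(n+1)^2)$. The overhead bound follows, and Theorem 1 gives the matching upper bound on the limit. ∎

## V. The Critical Point

For centrally symmetric domains, such as balls and cubes, Lemma 4 has a much sharper replacement.

**Lemma 7.** *Let $\tau<\pi$, and let $\mu$ range over finitely supported probability measures on $\frac\tau2\mathbb B$. Then $\gamma(1/\Psi_\mu)\le(\pi+\tau)/(\pi-\tau)$.*

*Proof.* For $z\in\mathbb B$ and complex $|\zeta|<\pi/\tau$, we have $\operatorname{Re}\Psi_\mu(\zeta z)>0$. So the Taylor series $1/\Psi_\mu(z)=1+\sum_{k\ge1}\langle Q_k,z^{\otimes k}\rangle$, with symmetric tensors $Q_k$, converges on $\mathbb B$. The $k$th term has $\gamma$-norm at most $\sup_\mu\|Q_k\|_F$. It thus suffices to show that $\|Q_k\|_F\le2(\tau/\pi)^k$.

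Fix $k\ge1$. Let $H$ be the space of complex polynomials modulo terms of degree above $k$. Make distinct degrees orthogonal, and give each homogeneous part the Frobenius norm of its symmetric tensor. Multiplication by $\langle u,z\rangle$ is an operator $T_u$ on $H$. It has $\|T_u\|\le\|u\|$, because symmetrization is an orthogonal projection.

Let $|\zeta|=\pi/\tau$, so that $\|\zeta T_u\|\le\pi/2$ on the support of $\mu$. By Sz.-Nagy's theorem [20, Thm. 1.1], the powers of a contraction are compressions of the powers of one unitary. Since $\operatorname{Re}e^w\ge0$ for $|w|=\pi/2$, it follows that $\operatorname{Re}e^{\zeta T_u}\succeq0$. Here $\operatorname{Re}A=(A+A^*)/2$.

Averaging over $\mu$ shows that multiplication by $\Psi_\mu(\zeta z)$ is an operator $A(\zeta)$ with $\operatorname{Re}A(\zeta)\succeq0$. Its inverse is $I+\sum_{j=1}^k\zeta^j\mathbf Q_j$, where $\mathbf Q_j$ multiplies by $\langle Q_j,z^{\otimes j}\rangle$. Moreover,
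$$\Pi(\zeta):=\operatorname{Re}(A^{-1})=A^{-1}(\operatorname{Re}A)(A^{-1})^*\succeq0 .$$
On the circle $|\zeta|=\pi/\tau$, the mean of $\Pi(\zeta)$ is $I$, and the mean of $2\zeta^{-k}\Pi(\zeta)$ is $\mathbf Q_k$. Positivity gives $2|\langle\Pi f,f'\rangle|\le\langle\Pi f,f\rangle+\langle\Pi f',f'\rangle$. Hence $\|\mathbf Q_k\|\le2(\tau/\pi)^k$. Applying $\mathbf Q_k$ to the constant polynomial $1$ finishes the proof. ∎

**Theorem 3 (Divergence at the threshold).** *Let $0<\tau<\pi$, and let $\Lambda_n^{\rm sym}$ be $\Lambda_n$ restricted to centrally symmetric domains. Then*
$$\big(1+\tan\tfrac\tau2\big)^2\le\sup_d\Lambda_1^{\rm sym}(\tau,d)\le4e^\tau\Big(\frac{\pi+\tau}{\pi-\tau}\Big)^2 .$$
*For every $n\ge1$,*
$$\tfrac14\big(1+\tan\tfrac\tau2\big)^2\le\liminf_{d\to\infty}\Lambda_n^{\rm sym}(\tau,d)\le\sup_d\Lambda_n^{\rm sym}(\tau,d)\le49e^{2\tau}\Big(\frac{\pi+\tau}{\pi-\tau}\Big)^4 .$$
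*In particular, $\Lambda_n(\pi,d)\to\infty$ as $d\to\infty$.*

*Proof.* *Upper bounds.* In the proof of Theorem 1, let $c$ be the center of symmetry, so that $\|u(x)\|\le\tau/2$. The whitened numerator of (8) then has $\gamma$-norm at most $7e^\tau$. Two applications of Lemma 7, followed by Lemma 1, give the bound for general $n$.

For $n=1$, consider $x$ and $x'=2c-x$. Adding the heavier of them to the singleton containing the other gives a shift $\pm t(x-x')$ at $g_0$, with $t\ge1/2$. Hence $|x-c|_*\le1$. Now
$$m_{g_0+Rz}(D)-c=\Psi_{\mu_D}(z)^{-1}\sum_ir_i(g_0;D)(x_i-c)\,e^{\langle u(x_i),z\rangle}.$$
After whitening, this has $\gamma$-norm at most $e^{\tau/2}(\pi+\tau)/(\pi-\tau)$. A shift is a difference of two rows, which at most doubles the norm. Apply Lemma 1.

*Lower bounds.* Fix $a,\epsilon\in(0,1)$. In $\mathbb R^{d+1}$, take $g_0=0$, $R=\tau\sigma^2/2$ and
$$K=\{(\pm a,\sqrt{1-a^2}\,u):u\in\mathbb S^{d-1}\},\qquad W=\operatorname{diag}(1,\epsilon^2I_d).$$
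Use (10) for the record $(a,\sqrt{1-a^2}\,u)$ at the queries $R(0,z)$. Its first coordinate is $a\,h(\langle u,z\rangle)$, where now
$$h(t)=1+\tanh(\tau't/2),\qquad \tau'=\tau\sqrt{1-a^2}.$$
Lemma 5, applied to the first coordinate of $Z$, gives $v_n(R\mathbb B)\ge a^2\mathcal N_d(h)^2/(\rho n^2)$.

At the center, every shift has norm at most $2/(n+1)$, and its first coordinate has absolute value at most $2a/(n+1)$. So the covariance
$$\Sigma=\frac4{\rho(n+1)^2}\operatorname{diag}\Big(\frac{a^2}{1-\epsilon},\ \epsilon^{-1}I_d\Big)$$
is feasible. Letting $\epsilon\to0$ gives
$$\Lambda_n^{\rm sym}(\tau,d+1)\ge\Big(\frac{n+1}{2n}\Big)^2\mathcal N_d(h)^2 .$$

Rodrigues' formula [19] states that
$$\lambda_k=\frac{\int h^{(k)}\,d\nu_{d+2k}}{d(d+2)\cdots(d+2k-2)}.$$
For fixed $k$ and $d\to\infty$, we have $N_k\sim d^k/k!$, and $\nu_{d+2k}$ concentrates at $0$. So $N_k\lambda_k\to h^{(k)}(0)/k!$. By Fatou's lemma,
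$$\liminf_{d\to\infty}\mathcal N_d(h)\ge\sum_k\frac{|h^{(k)}(0)|}{k!}=1+\tan\frac{\tau'}2 .$$
Let $a\to0$. The last assertion follows because $\Lambda_n(\pi,d)\ge\Lambda_n^{\rm sym}(\tau,d)$ for every $\tau<\pi$. ∎

## VI. Beyond Gaussian Noise

For a general mechanism with output $\hat m$, the error is $\sup_{D,g}\mathbb E\|\hat m_g-m_g(D)\|^2$. The mechanism is *unbiased* if $\mathbb E\,\hat m_g=m_g(D)$ for all $D$ and $g$.

**Theorem 4 (Additive, unbiased and biased release).** *Consider the spherical instance with $\tau>\pi$, $d\ge3$ and $n\ge1$, and let $\mathcal L=\pi^2\tau^{-4}\beta^{d-4}$.*

*(a) Every $(\varepsilon,\delta)$-DP mechanism that adds data-independent noise, of any distribution, has error at least*
$$\frac{(1-\delta)\,\mathcal L}{4(1+e^\varepsilon)n^2}.$$

*(b) Every unbiased $(\rho/2)$-zCDP mechanism has error at least*
$$\frac{\mathcal L}{4(e^{9n^2\rho}-1)}.$$

*(c) There is a mechanism, allowed to be biased, that is $(\rho/2)$-zCDP and $\sqrt\rho$-Gaussian DP and has error at most*
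$$\frac{16(d+1)e^{2\tau}}{\rho n^2}.$$
*The Gaussian optimum $v_n(R\mathbb B)$ is at least $\mathcal L/(16(d+1)e^{2\tau})=\beta^{d-o(d)}$ times this error.*

*Proof.* (a) We may assume that the error is finite. We may also center the noise, since this preserves privacy and cannot increase the error.

Take a test $L$ with $L(s_{D,x})\ne0$, and put $p=4\,\mathbb EL(Z)^2/L(s_{D,x})^2$. Consider the event that $L(\hat m)$ is closer to $L(m(D^+))$ than to $L(m(D))$. By Chebyshev's inequality, it has probability at least $1-p$ under $D^+$ and at most $p$ under $D$. Privacy forces $1-p\le e^\varepsilon p+\delta$. For $\delta<1$, this is (2) with $\rho=4(1+e^\varepsilon)/(1-\delta)$, and Theorem 2 applies.

(b) Fix a dataset $D_0$ with $n$ records, and let $Z$ be the error field of the mechanism on $D_0$. Each $D\in\{D_u,D_u'\}$ is at most $3n$ adjacency steps from $D_0$: add the records of $D$, then remove those of $D_0$. Over $k$ steps, the zCDP parameter grows by a factor of at most $k^2$ [17]. So, on any finite query set, the $\chi^2$-divergence of the output on $D$ from the output on $D_0$ is at most $e^{9n^2\rho}-1$.

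Unbiasedness and Cauchy–Schwarz give
$$\big(L(m(D))-L(m(D_0))\big)^2\le(e^{9n^2\rho}-1)\,\mathbb EL(Z)^2 .$$
Hence the function (10) satisfies (2) with $4(e^{9n^2\rho}-1)$ in place of $\rho$. Conclude with Lemmas 5 and 6, as in Theorem 2.

(c) Put $(U(z),V(z))=\sum_i(x_i,1)\,e^{\tau\langle x_i,z\rangle/2}\in\mathbb R^{d+1}$. Then $m_{Rz}(D)=U/V$ and $V\ge ne^{-\tau/2}$.

Adding a record $x$ changes $(U,V)$ by $(x,1)e^{\tau\langle x,z\rangle/2}$. Lemma 3 gives an explicit factorization of this family with norm at most $\sqrt2e^{\tau/2}$. The construction in Lemma 1 therefore gives a Gaussian release $(\hat U,\hat V)$ with the stated privacy and variance at most $2e^\tau/\rho$ per coordinate.

Let $\hat m$ minimize $\|\hat U-v\hat V\|$ over $v\in\mathbb B$. This step is post-processing. Write $m=U/V$ and $e_0=\|\hat U-U\|+|\hat V-V|$. Then
$$V\|\hat m-m\|\le\|\hat U-\hat m\hat V\|+e_0\le\|\hat U-m\hat V\|+e_0\le2e_0 .$$
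Since $\mathbb E\,e_0^2\le4(d+1)e^\tau/\rho$, the error bound follows. The comparison with $v_n(R\mathbb B)$ follows from Theorem 2. ∎

## VII. Conclusion

In the worst case over domains and weights, the single-query optimum of [1] extends to a ball of queries at a dimension-free cost exactly when $R\Delta<\pi\sigma^2$. Past that radius, the worst-case cost grows exponentially in $d$, with base $(\tau^2+\pi^2)/(2\pi\tau)$. A dual certificate for the covariance program can then certify a mechanism whose error is exponentially larger than that of privatizing the numerator and denominator separately. We leave open the true size of the subexponential factor, and whether the rate $(\pi-\tau)^{-2}$ for $n=1$ holds without central symmetry.
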